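# Is ComplEx Redundant? The Cost of Converting Between SimplE and ComplEx Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

SimplE and ComplEx are standard tensor factorization models for link prediction in knowledge graphs. At equal embedding size they have equally many parameters, but SimplE needs half the multiplications. This has been taken as a sign that ComplEx is redundant. We ask how large each model must be to do what the other does at size $d$, and find that the answer is asymmetric. SimplE may need size $2d$, even to rank the triples of one symmetric relation. With $m$ relations, ComplEx represents every ground truth that SimplE represents using only $O(d^{1-1/(2m-1)})$ extra coordinates. For fixed $m$, this overhead is both sufficient and necessary for reproducing the scores of almost every SimplE model. For one relation, one extra coordinate suffices to match any bilinear model with $2d$ parameters per entity. This improves the known bound for a relation of sign-rank $k$ from $2k$ to $k+1$. We also determine how many spare coordinates it takes to make the relation vectors of SimplE arbitrary.

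## 1 Introduction

A knowledge graph records facts as (head, relation, tail) triples. Tensor factorization models predict missing facts by scoring each triple with a product of learned vectors. Several of these models can represent any ground truth once their vectors are long enough. To compare their expressive power, one must therefore compare the lengths they need.

Kazemi and Poole [8] introduced SimplE and compared it with ComplEx [14]. Both store $2d$ real numbers per entity and per relation at size $d$. A SimplE score takes two products of three vectors, and a ComplEx score takes four. Kazemi and Poole observed that the four ComplEx terms partly cancel, and concluded that some of its computation is redundant. This comparison is made at equal size, so it leaves a question open: *how large must each model be to replace the other?*

We show that: 1- replacing ComplEx by SimplE can double the size, which cancels the saving in multiplications and doubles the memory, 2- replacing SimplE by ComplEx costs only a factor $1+o(1)$ when there are $o(\log d)$ relations, 3- for a fixed number of relations, our overhead has the optimal order for reproducing scores, and 4- the same overhead is the threshold at which the relation vectors of SimplE stop being identifiable. Table 1 summarizes the conversions.

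**Table 1:** Size needed to replace a model of size $d$ with $m$ relations. Every upper bound applies to all ground truths that the original family represents. Lower bounds for almost every model assume at least $2d$ entities.

| Conversion | Relations | Size | The lower bound holds for |
|---|---|---|---|
| ComplEx to SimplE | any $m$ | $2d$ | some ground truth, even for ranking |
| SimplE to ComplEx | $m=1$ | $d+1$ | some ground truth, and the scores of almost every model |
| SimplE to ComplEx | fixed $m\ge2$ | $d+\Theta(d^{1-1/(2m-1)})$ | the scores of almost every model |
| SimplE to ComplEx | $m\ge d$ | $2d$ | the scores of almost every model |

## 2 Background and Notation

Let $\mathcal E$ be a finite set of entities and $\mathcal R$ a set of $m$ relations. Throughout, $p=2m-1$, $i^2=-1$, and $\langle a,b,c\rangle=\sum_j a[j]b[j]c[j]$.

A **SimplE model of size $d$** has vectors $h_e,t_e\in\mathbb R^d$ for each entity and $v_r,v_{r^{-1}}\in\mathbb R^d$ for each relation. Its score is
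$$\phi(e,r,e')=\tfrac12\big(\langle h_e,v_r,t_{e'}\rangle+\langle h_{e'},v_{r^{-1}},t_e\rangle\big).$$
A **ComplEx model of size $d$** has vectors $u_e,c_r\in\mathbb C^d$ and score
$$\phi(e,r,e')=\operatorname{Re}\langle u_e,c_r,\overline{u_{e'}}\rangle.$$
Both are **bilinear models**: their scores have the form $a_e^TM_ra_{e'}$ with $a_e\in\mathbb R^{2d}$. For SimplE, $a_e=[h_e;t_e]$ and
$$M_r=\frac12\begin{pmatrix}0&\operatorname{diag}(v_r)\\ \operatorname{diag}(v_{r^{-1}})&0\end{pmatrix}.$$
For ComplEx, $M_r$ is block diagonal, and each block is a multiple of a $2\times2$ rotation. We omit $r$ when there is only one relation.

A **ground truth** labels every triple true or false. A model **represents** it if true triples have positive scores and false triples have negative scores. One model **reproduces** another if all their scores are equal. The **sign-rank** of a relation is the least rank of a real matrix that is positive on its true pairs and negative on its false pairs.

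"Almost every" refers to Lebesgue measure on the parameters. Suppose almost every model in a family can be reproduced at size $D$. By continuity, *every* model in the family can then be approximated arbitrarily well at size $D$. In particular, its ground truth and all strict comparisons between its scores can be preserved at size $D$. We call this the **perturbation argument**.

A **form** is a homogeneous polynomial in $2m$ variables. The forms of degree $k$ make up a space of dimension
$$N_k=\binom{k+p}{p}.$$
A list of points is **$k$-independent** if forms of degree $k$ take arbitrary values on it. For real points, it does not matter whether we use real or complex coefficients and values. Almost every list of at most $N_k$ real points is $k$-independent. Indeed, some nonzero form vanishes on any list of fewer than $N_k$ points, and almost every next point avoids its zeros.

## 3 Related Work

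**Conversions between models.** Hayashi and Shimbo [7] proved that holographic embeddings and ComplEx are equivalent. Wang, Gemulla and Li [16] tabulated sufficient sizes for conversions between the bilinear models that preceded SimplE. Lacroix et al. [10] introduced inverse relations into canonical polyadic decomposition independently of [8]. TuckER [3] contains both SimplE and ComplEx as special cases. We know of no earlier analysis of the optimal conversion between these two.

**Size bounds for ComplEx.** Trouillon et al. [14, Corollary 3] represent a relation of sign-rank $k$ at size $2k$, and show that size $2$ can be necessary when $k=1$. Their embedding matrix has orthonormal columns, which the model does not require. Wang et al. [16, Theorem 12] extend the bound to twice the sum of the rounding ranks of the relations; rounding rank is a thresholded variant of sign-rank. Badreddine et al. [2] report this as the lowest sufficient bound known to them for bilinear models. Corollary 1 removes the factor of two.

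**Uniqueness of tensor decompositions.** Kruskal's theorem [9] concerns decompositions with the minimum number of terms. Lovitz and Petrov [12] also treat longer decompositions, through the dimensions spanned by the factors. Proposition 7 instead uses polynomial equations satisfied by the factors. Biaggi, Draisma and Eggleston [4] showed that $D$ complex multiplications cannot simulate more than $D$ independent real ones. The last row of Table 1 is an instance of their result.

**Techniques.** Multiplying by evaluation and interpolation goes back to Toom [13]. Hatami, Hosseini and Meng [6] used the Borsuk–Ulam theorem to bound sign-rank. Wang and Jiang [15] showed that almost every pair of real symmetric matrices becomes simultaneously diagonalizable by congruence after adding one dimension; Proposition 4 is an analogue for a symmetric and a skew-symmetric matrix. Bounding tensor rank by substituting a matrix of linear forms is standard [11]. The matrices we substitute come from generalized Clifford algebras [5, 1].

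## 4 A Common Form for the Two Models

The most direct conversions treat each coordinate separately.

**Proposition 1.** *Every model of size $d$ in either family is reproduced by a model of size $2d$ in the other.*

*Proof.* Consider one coordinate, and use primes for the values of the second entity of a triple. A ComplEx coordinate with entity value $a+ib$ and relation value $\alpha+i\beta$ contributes
$$\alpha(aa'+bb')+\beta(ab'-ba').$$
A SimplE coordinate with entity values $(h,t)$ and relation values $(v,w)$ contributes
$$\tfrac14(v+w)(ht'+th')+\tfrac14(v-w)(ht'-th').$$
The first expression is the sum of the two SimplE coordinates
$$(h,t,v,w)=(a+b,\ a-b,\ \alpha-\beta,\ \alpha+\beta)\quad\text{and}\quad(b,\ b,\ 2\alpha,\ 2\alpha).$$
The second is the sum of the two ComplEx coordinates with entity values $h\pm t+it$ and relation values $\frac18\big(\pm(v+w)+i(v-w)\big)$. ∎

To do better, we must convert many coordinates at once.

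**Profiles:** The *profile* of a coordinate lists the weights that the relations give it. For SimplE and ComplEx, respectively, the profile of coordinate $j$ is
$$x_j=\big((v_r[j])_r,\ (v_{r^{-1}}[j])_r\big),\qquad y_j=\big((c_r[j])_r,\ (\overline{c_r[j]})_r\big).$$
For $z\in\mathbb C^{2m}$, let $z^\circ$ be $z$ with its two halves exchanged. SimplE profiles range over $\mathbb R^{2m}$. ComplEx profiles range over
$$\mathcal Y=\{y\in\mathbb C^{2m}:y^\circ=\bar y\}.$$

**The score tensor:** Let $\Phi\in\mathbb R^{\mathcal E}\otimes\mathbb R^{\mathcal E}\otimes\mathbb R^{2m}$ hold, at position $(e,e')$, the $m$ scores $\phi(e,r,e')$ followed by the $m$ scores $\phi(e',r,e)$. Define
$$[a,b,z]=\tfrac12(a\otimes b\otimes z+b\otimes a\otimes z^\circ).$$
Write $h^j=(h_e[j])_{e\in\mathcal E}$, and similarly $t^j$ and $u^j$. The two models are
$$\Phi=\sum_j[h^j,t^j,x_j]\qquad\text{and}\qquad\Phi=\sum_j[u^j,\overline{u^j},y_j].\tag{1}$$

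The next proposition replaces one list of profiles by an unrelated list. It treats each head embedding as the values of a polynomial.

**Proposition 2.** *Let $x_1,\dots,x_d\in\mathbb R^{2m}$ be $k$-independent. Suppose no nonzero real form of degree $k+1$ vanishes at all of $y_1,\dots,y_q\in\mathbb C^{2m}$. Then for any real vectors $h^j,t^j$ there are $a^l,b^l\in\mathbb C^{\mathcal E}$ with*
$$\sum_{j=1}^d[h^j,t^j,x_j]=\operatorname{Re}\sum_{l=1}^q[a^l,b^l,y_l].$$
*If the $y_l$ are real, then $a^l$ and $b^l$ can be taken real.*

*Proof.* Evaluation at the $y_l$ is an injective real-linear map from the real forms of degree $k+1$ to $\mathbb C^q$. Every real-linear functional on these forms factors through it. So there are $\lambda_{jl}\in\mathbb C$, real if the $y_l$ are real, such that
$$F(x_j)=\operatorname{Re}\sum_l\lambda_{jl}F(y_l)$$
for every real form $F$ of degree $k+1$.

For each entity $e$, choose a real form $f_e$ of degree $k$ with $f_e(x_j)=h_e[j]$ for all $j$. Taking $F$ to be $f_e$ times each variable in turn gives
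$$h_e[j]\,x_j=\operatorname{Re}\sum_l\lambda_{jl}f_e(y_l)\,y_l.$$
Put $a^l=(f_e(y_l))_e$ and $b^l=\sum_j\lambda_{jl}t^j$. Multiplying by $t_{e'}[j]$ and summing over $j$ gives
$$\sum_jh^j\otimes t^j\otimes x_j=\operatorname{Re}\sum_la^l\otimes b^l\otimes y_l.$$
Finally, apply the linear map $a\otimes b\otimes z\mapsto[a,b,z]$, which commutes with taking real parts. ∎

## 5 Theoretical Analyses

### 5.1 From ComplEx to SimplE

In this direction, Proposition 1 cannot be improved.

**Proposition 3.** *For every $d$, there is a ground truth with one symmetric relation that ComplEx represents at size $d$, and for which the following holds. Any SimplE model that ranks the true tails of every head strictly above its false tails has size at least $2d$.*

*Proof.* Choose a finite set $\mathcal E=-\mathcal E$ of unit vectors in $\mathbb R^{2d}$ such that every unit vector is at angle less than $\pi/4$ from one of them. After a small perturbation, no two are orthogonal. Declare $(e,e')$ true when $e\cdot e'>0$. Identifying $\mathbb R^{2d}$ with $\mathbb C^d$, ComplEx represents this ground truth with $u_e=e$ and $c=(1,\dots,1)$.

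Suppose a SimplE model of size $D<2d$ ranks the tails correctly. For a unit vector $x$, put $\lambda_e(x)=\max(0,\ x\cdot e-1/\sqrt2)$ and
$$H(x)=\sum_e\lambda_e(x)(h_e-h_{-e}),\qquad T(x)=\sum_e\lambda_e(x)(t_e-t_{-e}).$$
The map $H:S^{2d-1}\to\mathbb R^D$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $x$. At that point,
$$\sum_{e,e'}\lambda_e(x)\lambda_{e'}(x)\big[\phi(e,e')-\phi(e,-e')+\phi(-e,-e')-\phi(-e,e')\big]
=\tfrac12\langle H(x),v_r+v_{r^{-1}},T(x)\rangle=0.$$
If $\lambda_e(x)\lambda_{e'}(x)>0$, the angle between $e$ and $e'$ is less than $\pi/2$. Correct ranking then makes the bracket positive. Some $\lambda_e(x)$ is positive, so the sum is positive, a contradiction. ∎

Repeating the relation gives an example for any $m$. On this ground truth, SimplE needs $4d$ scalar triple products per score, as many as ComplEx at size $d$, and twice as many parameters.

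### 5.2 From SimplE to ComplEx with One Relation

For one relation, ComplEx comes within one coordinate of every bilinear model.

**Proposition 4.** *Let $\phi(e,e')=a_e^TMa_{e'}$ with $a_e\in\mathbb R^{2d}$. Suppose $S=(M+M^T)/2$ is invertible and $Z=S^{-1}(M-M^T)/2$ has $2d$ distinct eigenvalues. Then a ComplEx model of size $d+1$ reproduces $\phi$.*

*Proof.* We have $M=S(I+Z)$ and $Z^TS=-SZ$. So the set $X$ of eigenvalues of $Z$ is closed under negation and conjugation. Since $|X|$ is even, $0\notin X$.

Choose eigenvectors $b_x$, $x\in X$, with $b_{\bar x}=\overline{b_x}$. The identity $Z^TS=-SZ$ gives $b_{x'}^TSb_x=0$ unless $x'=-x$. Since $S$ is invertible, $\omega(x)=b_{-x}^TSb_x$ is nonzero. It satisfies $\omega(-x)=\omega(x)$ and $\omega(\bar x)=\overline{\omega(x)}$, so it is real when $x$ is purely imaginary.

Let $\chi$ be the characteristic polynomial of $Z$. For distinct positive numbers $\eta_1,\dots,\eta_{d+1}$ with $i\eta_j\notin X$, put
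$$P(\xi)=\pm\chi(\xi)\prod_{j=1}^{d+1}(\xi^2+\eta_j^2),\qquad \kappa(\xi)=\frac{\xi}{P'(\xi)}.$$
The polynomial $P$ is real and even, with simple roots. Thus $\kappa$ has the same symmetries as $\omega$ and is real at the purely imaginary roots of $P$.

We choose $P$ so that $\kappa$ and $\omega$ have the same sign at every eigenvalue $is$ with $s>0$. There are at most $d$ such eigenvalues. Each $\eta_j<s$ reverses the sign of $\kappa(is)$. Choose the sign of $P$ to suit the lowest eigenvalue, and place one or no $\eta_j$ in each gap between consecutive ones, as needed. Place the remaining $\eta_j$ above them all.

Now multiply $b_x$ by $\kappa(x)/\omega(x)$ when $\operatorname{Re}x>0$, and by $\sqrt{\kappa(x)/\omega(x)}$ when $\operatorname{Re}x=0$. This preserves $b_{\bar x}=\overline{b_x}$ and makes $\omega=\kappa$ on $X$.

By interpolation, $a_e=\sum_{x\in X}f_e(x)b_x$ for a real polynomial $f_e$ of degree less than $2d$. Hence
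$$\phi(e,e')=\sum_{x\in X}\kappa(x)F(x),\qquad F(\xi)=(1+\xi)f_e(-\xi)f_{e'}(\xi).$$
Since $\deg(\xi F)\le4d=\deg P-2$, the residues of $\xi F/P$ sum to zero. The residues at $X$ sum to $\phi(e,e')$. Moving the others to the opposite side gives
$$\phi(e,e')=\operatorname{Re}\sum_{j=1}^{d+1}f_e(i\eta_j)\,\big(-2\kappa(i\eta_j)(1-i\eta_j)\big)\,\overline{f_{e'}(i\eta_j)}.$$
This is a ComplEx model of size $d+1$. ∎

For SimplE, the eigenvalues of $Z$ are
$$\pm\frac{v_r[j]-v_{r^{-1}}[j]}{v_r[j]+v_{r^{-1}}[j]},\qquad j=1,\dots,d.$$
So the hypothesis holds for almost every SimplE model. It amounts to the nonvanishing of a polynomial in $M$, so it also holds for almost every $M$.

**Corollary 1.** *If a bilinear model with $2d$ real parameters per entity represents a single relation, then ComplEx represents it at size $d+1$. A ground truth whose relations have sign-ranks $k_r$ is represented by ComplEx at size $\sum_r(k_r+1)$.*

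*Proof.* The first claim follows from Proposition 4 by the perturbation argument. A matrix of rank $k_r$ has entries $h_e\cdot t_{e'}$ with $h_e,t_e\in\mathbb R^{k_r}$, so it is a bilinear model with $2k_r$ parameters per entity. Apply the first claim to each relation and concatenate, giving each relation weight zero outside its own coordinates. ∎

The same proof applies to the rounding ranks and consistent rankings of [16]. We now show that the extra coordinate in the first claim is necessary for every $d$.

**Proposition 5.** *For every $d$, some ground truth with one relation is represented at size $d$ by SimplE but not by ComplEx.*

*Proof.* Put $n=2d$. Let $M$ be the SimplE matrix with $v_r=(n+2,1,\dots,1)$ and $v_{r^{-1}}=(1,\dots,1)$. Then $MM^{-T}$ is diagonal, with entries $n+2$, $1/(n+2)$, and otherwise $1$. It is similar to
$$I+\frac{n+1}{n}\mathbf 1\mathbf 1^T-\frac{n+1}{n+2}ww^T,$$
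where $w$ is a unit vector orthogonal to the all-ones vector $\mathbf 1$. All entries of this matrix are positive. So there is an invertible matrix $R$, with rows $a_1^T,\dots,a_n^T$, such that $A=RMM^{-T}R^{-1}$ has positive entries. After perturbing $R$, all $a_j^TMa_l$ are also nonzero.

Define linear functionals $\alpha_l(a)=a^TMa_l$ and $\beta_j(a)=a_j^TMa$. The $\alpha_l$ are independent, and $RM=ARM^T$ says that $\beta_j=\sum_lA_{jl}\alpha_l$. Hence $(\beta_j,\alpha_1,\dots,\alpha_n)$ takes every strict sign pattern except $\pm(-,+,\dots,+)$. Take as entities $a_1,\dots,a_n$, together with one vector for each $j$ and each attainable pattern. Choose these vectors so that no score is zero. The signs of the scores define the ground truth.

Suppose a ComplEx model of size $d$ represents it. Define $\tilde M,\tilde R,\tilde\alpha_l,\tilde\beta_j$ from that model in the same way. The $\tilde\alpha_l$ take all $2^n$ strict sign patterns, so they are independent. Thus $\tilde R$ and $\tilde M$ are invertible, and
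$$\tilde\beta_j=\sum_l\tilde A_{jl}\tilde\alpha_l,\qquad \tilde A=\tilde R\tilde M\tilde M^{-T}\tilde R^{-1}.$$

Suppose row $j$ of $\tilde A$ has a nonpositive entry. Consider the pattern in which $\tilde\beta_j<0$, and $\tilde\alpha_l$ is positive exactly when $\tilde A_{jl}>0$. Some entity has this pattern, but the displayed identity rules it out. So all entries of $\tilde A$ are positive.

By Perron's theorem, $\tilde A$ has a simple eigenvalue of strictly larger modulus than the others. But the blocks of $\tilde M$ are multiples of rotations, so $\tilde M\tilde M^{-T}$ is orthogonal. All $n\ge2$ eigenvalues of $\tilde A$ therefore have modulus $1$, a contradiction. ∎

### 5.3 From SimplE to ComplEx with Several Relations

Converting each relation separately would cost $m(d+1)$ coordinates. Proposition 2 lets the relations keep sharing their coordinates.

**Proposition 6.** *If $k$ is even and $d\le N_k$, almost every SimplE model of size $d$ is reproduced by a ComplEx model of size $N_{k+1}$. Moreover, for all $m$ and $d$, almost every SimplE model of size $d$ is reproduced by a ComplEx model of size at most*
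$$d+20\,d^{1-1/p}.$$
*The same sizes suffice for every ground truth that SimplE represents at size $d$.*

*Proof.* Split the real forms of degree $k+1$ into those with $F(z^\circ)=F(z)$ and those with $F(z^\circ)=-F(z)$. Exchanging the halves of $z$ fixes no monomial of odd degree. So both spaces have dimension $q=N_{k+1}/2$.

On $\mathcal Y$ we have $F(y^\circ)=\overline{F(y)}$. Forms of the first kind are therefore real there, and forms of the second kind are purely imaginary. A real form vanishes at $y\in\mathcal Y$ only if both of its parts do.

A complex-linear change of variables takes $\mathcal Y$ to $\mathbb R^{2m}$, so a nonzero form is nonzero almost everywhere on $\mathcal Y$. We can thus choose $y_1,\dots,y_q\in\mathcal Y$ one at a time so that each imposes a new linear condition on both spaces. No nonzero real form of degree $k+1$ vanishes at all of them.

The SimplE profiles are almost always $k$-independent. Proposition 2 then writes $\Phi$ as a sum of $q$ terms $\operatorname{Re}[a,b,y]$ with $y\in\mathcal Y$. For one such term, put $u_\pm=(a\pm\bar b)/2$. Since $\bar y=y^\circ$,
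$$\operatorname{Re}[a,b,y]=\tfrac12\big([a,b,y]+[\bar b,\bar a,y]\big)=[u_+,\overline{u_+},y]+[u_-,\overline{u_-},-y].$$
By (1), the sum is a ComplEx model of size $2q=N_{k+1}$.

For the general bound, put $\rho=d^{1/p}$. If $\rho\le20$, Proposition 1 suffices. Otherwise, let $k$ be the least even number with $N_k\ge d$. Then $k\ge2$ and $N_{k-2}<d$. From $d\le N_k\le(3(k+p)/p)^p$ we get
$$k-1\ge p(\rho/3-2)\ge p\rho/5.$$
Since $(1+s)^3\le1+4s$ for $0\le s\le1/4$,
$$N_{k+1}=N_{k-2}\prod_{j=k-1}^{k+1}\Big(1+\frac pj\Big)<d\Big(1+\frac5\rho\Big)^3\le d\Big(1+\frac{20}\rho\Big).$$
The claim about ground truths follows by the perturbation argument. ∎

The overhead is $o(d)$ whenever $m=o(\log d)$, regardless of the number of entities.

**Example 1.** With two relations, $N_{10}=286$ and $N_{11}=364$. Anything SimplE represents at size $286$ is represented by ComplEx at size $364$. In the other direction, Proposition 3 shows that size $572$ can be necessary.

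### 5.4 Optimality of the Overhead

The lower bound rests on a general fact about tensor decompositions. Moving third factors off a hypersurface of low degree requires extra terms.

**Proposition 7.** *Suppose that, over $\mathbb C$,*
$$\sum_{j=1}^na_j\otimes b_j\otimes x_j=\sum_{l=1}^Na'_l\otimes b'_l\otimes y_l,$$
*where the $a_j$ are linearly independent, the $b_j$ are linearly independent, and the $x_j$ are nonzero. If a form $g$ of degree $k\ge1$ vanishes at $\ell$ of the $x_j$ and at none of the $y_l$, then $N\ge n+\ell/k$.*

*Proof.* We first recall the construction [5, 1] of a square matrix $L(z)$ of linear forms with $L(z)^k=g(z)I$. For a product $g_1=\lambda_1\cdots\lambda_k$ of linear forms, the $k\times k$ cyclic shift $C$ with weights $\lambda_1,\dots,\lambda_k$ satisfies $C^k=g_1I$.

Suppose also that $L_0^k=g_0I$. Let $\theta$ be a primitive $k$th root of unity, and put
$$U=L_0\otimes\operatorname{diag}(1,\theta,\dots,\theta^{k-1}),\qquad V=I\otimes C.$$
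Then $UV=\theta VU$. The mixed terms of $(U+V)^k$ have Gaussian binomial coefficients, which vanish at $\theta$. Hence
$$(U+V)^k=U^k+V^k=(g_0+g_1)I.$$
Adding the monomials of $g$ one at a time gives $L$, of some order $\tau$.

By applying linear maps to the first two tensor factors, we may assume that $a_j=b_j$ is the $j$th standard basis vector of $\mathbb C^n$. Let $A$ and $B$ be the $n\times N$ matrices with columns $a'_l$ and $b'_l$. Both have rank $n$. To see this, apply to the third factor a linear form that vanishes at no $x_j$; the left side becomes an invertible matrix.

Now apply $L$ to the third factor. This gives an identity of block matrices:
$$\operatorname{diag}\big(L(x_j)\big)=(A\otimes I)\,\operatorname{diag}\big(L(y_l)\big)\,(B\otimes I)^T.$$
Every $L(y_l)$ is invertible. By Sylvester's rank inequality, the right side has rank at least $(2n-N)\tau$.

If $g(x_j)=0$, then $L(x_j)^k=0$. Its Jordan blocks have size at most $k$, so its kernel has dimension at least $\tau/k$. The left side therefore has rank at most $(n-\ell/k)\tau$. Comparing the two bounds proves the claim. ∎

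Suppose a model of either family, with profiles $y_l$, reproduces a SimplE model with profiles $x_j$. Call $x_j$ **lost** if it is not a complex multiple of any $y_l$ or $y_l^\circ$.

**Proposition 8.** *Let $|\mathcal E|\ge2d$. For almost every SimplE model of size $d$, any SimplE or ComplEx model that reproduces it and loses $\ell\ge1$ profiles has size*
$$D\ge d+\frac{\ell^{1-1/p}}{2p}.$$

*Proof.* Almost always, the $2d$ vectors $h^j,t^j$ are independent and the profiles are nonzero. Almost always, too, every sublist of at most $N_k$ profiles is $k$-independent, for every $k$. Assume these properties.

Let $k=\lceil p(\ell^{1/p}-1)\rceil$. Then $N_k\ge(1+k/p)^p\ge\ell$, so the lost profiles are $k$-independent. Also $k+1\le p\ell^{1/p}$, with equality when $p=1$.

Let $y$ be a nonzero vector among the $y_l$ and $y_l^\circ$. Choose a linear form $\lambda_0$ with $\lambda_0(y)\ne0$, and a linear form $\lambda_1$ that vanishes at $y$ but at no lost profile. Choose a form $f$ of degree $k$ that equals $\lambda_0^{k+1}/\lambda_1$ on the lost profiles. Then $\lambda_0^{k+1}-\lambda_1f$ vanishes on the lost profiles but not at $y$. A generic linear combination of these forms vanishes on the lost profiles and at no such $y$.

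Expand both models in (1) into rank-one terms and discard zero terms. Proposition 7, with $n=2d$ and $N\le2D$, gives $2D\ge2d+\ell/(k+1)$. ∎

**Corollary 2.** *Let $|\mathcal E|\ge2d$. For almost every SimplE model of size $d$, the least size $D$ of a ComplEx model reproducing it satisfies*
$$\frac1{2p}\,d^{1-1/p}\le D-d\le20\,d^{1-1/p}.$$
*For one relation, $D=d+1$.*

*Proof.* If $x_j$ is a multiple of a vector in $\mathcal Y$, then $|v_r[j]|=|v_{r^{-1}}[j]|$ for all $r$. So almost always, all $d$ profiles are lost. Apply Propositions 8, 6 and 4. ∎

The words "almost every" are needed for exact reproduction. Suppose the $h^j,t^j$ are independent and all $d$ profiles equal one vector that is not a multiple of a vector in $\mathcal Y$. Proposition 7 with a linear form then gives $D\ge3d/2$. Such a model can still be approximated arbitrarily well at the size given by Proposition 6.

With many relations, the overhead reaches $d$. This follows from the theorem of [4] mentioned in Section 3. We include a short derivation from [12].

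**Proposition 9.** *If $m\ge d$ and $|\mathcal E|\ge2d$, then reproducing almost every SimplE model of size $d$ requires ComplEx size $2d$.*

*Proof.* We use the following case of [12, Corollary 10]. Suppose some nonzero rank-one tensors of order three sum to zero, and no proper nonempty subcollection does. If their factors span spaces of dimensions $d_1,d_2,d_3$, then there are at least $d_1+d_2+d_3-1$ of them.

By (1), $\Phi$ is a sum of $2d$ real rank-one terms, which we call *old*. Almost always, their factors are linearly independent in each of the three positions. A ComplEx model of size $D$ writes $\Phi$ as a sum of at most $2D$ nonzero *new* terms, arranged in conjugate pairs.

Partition the old terms and the negated new terms into minimal groups with sum zero. A group with $\nu$ old terms has at least $2\nu-1$ new terms. Call it *tight* if equality holds. In a tight group, all factors lie in the spans of the group's old factors, and these spans are closed under conjugation. Since $2\nu-1$ is odd, some new term has its conjugate partner in another group. Mark one such partner for each tight group.

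The old factors of different groups span independent subspaces. So the marked terms are distinct, and a group with $\nu$ old terms and $\sigma\ge1$ marked terms has $d_1,d_2,d_3\ge\nu+\sigma$. It thus has at least $2\nu+3\sigma-1\ge2\nu+\sigma$ new terms. The marks make up the deficit of one in each tight group. There are therefore at least twice as many new terms as old terms, and $D\ge2d$. ∎

### 5.5 Interpretability of the Relation Vectors

Kazemi and Poole [8] read a coordinate as a feature, and its profile as the importance of that feature to each relation. A chosen embedding size is seldom exactly minimal. Our bounds show how much slack this reading tolerates.

**Corollary 3.** *Fix $m\ge2$ and let $|\mathcal E|\ge2d$. Almost every SimplE model of size $d$ has the following properties.*

1. *Every SimplE model of size $d+s$ that reproduces it loses at most $(2ps)^{p/(p-1)}$ profiles.*
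2. *Any $\ell$ of its profiles can be replaced by almost any list of $q$ real profiles without changing a score, where $q=\ell+O_m(\ell^{1-1/p})$. Only the entity values in the replaced coordinates need to be recomputed.*

*Proof.* The first part rearranges Proposition 8. For the second, let $k$ be least with $N_k\ge\ell$, and put $q=N_{k+1}$. Almost every list of $q$ real points is $(k+1)$-independent, so no nonzero form of degree $k+1$ vanishes on it. Apply Proposition 2 to the chosen $\ell$ coordinates. With $N_{-1}=0$,
$$q-\ell\le N_{k+1}-N_{k-1}=O_m\big((k+1)^{p-1}\big)=O_m(\ell^{1-1/p}).\qquad∎$$

Thus, with $o(d^{1-1/p})$ spare coordinates, all but $o(d)$ profiles must reappear in any model with the same scores. With a large enough constant times $d^{1-1/p}$ spare coordinates, the relation vectors can be drawn at random before seeing any data. By the perturbation argument, one such draw almost surely serves for every ground truth that SimplE represents at size $d$.

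## 6 Conclusion

We determined the cost of converting between SimplE and ComplEx for any fixed number of relations. In the worst case, SimplE needs twice the size of ComplEx, while ComplEx needs only $1+o(1)$ times the size of SimplE. The extra multiplications in ComplEx therefore buy expressive power. These results concern representation rather than training, and the saving in Proposition 6 appears only when the size is large relative to the number of relations.

We leave three questions open: 1- whether the overhead of Corollary 2 remains necessary for $m\ge2$ when only the ground truth must be preserved, where our lower bound is one extra coordinate, 2- whether the factor $1/p$ in that corollary can be removed, which would place the transition to linear overhead at $m=\Theta(\log d)$, and 3- how much overhead is needed when the norms of the embeddings are controlled, since interpolation can make them large.
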